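# The Consensus Error of Sign-Compressed Serverless Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Serverless training methods such as CD-Adam save bandwidth by sending only the signs of model differences, together with one scale. The standard analysis treats this sign operator as a contraction with coefficient $1/d$, where $d$ is the number of parameters. It prescribes a consensus step size $\gamma$ of order $1/d$ and bounds the disagreement between workers by $O(d^{3/2})$. Experiments use a far larger $\gamma$. We ask how large the disagreement can really be, and which $\gamma$ minimizes it. For every fixed connected network and coordinate-wise bounded updates, we prove that its worst-case value has exact order $\sqrt d/\gamma+d^{3/2}\sqrt\gamma$ for all $\gamma\le c\,d^{-1/3}$. The lower bound holds for all $\gamma\le1/2$. Hence the best step size has order $d^{-2/3}$ and the best error has order $d^{7/6}$. No analysis based only on the contraction coefficient can give this bound.

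## 1 Introduction

When training data are spread over $K$ workers, the workers jointly solve

$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x)=\frac1K\sum_{k=1}^K f^{(k)}(\mathbf x),\qquad f^{(k)}(\mathbf x)=\mathbb E_{\xi\sim\mathcal D^{(k)}}F^{(k)}(\mathbf x;\xi).\tag{1}$$

A central server keeps all copies of the model equal. In a serverless system, workers talk only to their neighbors and the copies differ. The network enters the usual convergence proofs through the size of this difference, the *consensus error*.

Gao and Huang [1] proposed CD-Adam, which combines local Adam steps with the compressed gossip of Koloskova, Stich and Jaggi [2]. Their analysis describes the compressor by a contraction coefficient $\delta$ and takes $\gamma$ proportional to $\delta$. Their experiments use the sign operator with $\gamma=0.4$, on tasks that include two million sparse categorical features. For the scaled sign operator $\delta=1/d$, and this worst case occurs on sparse vectors. So their analysis and their experiments use very different step sizes.

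Their setting has a second feature: Adam's update is bounded in every coordinate. A Euclidean contraction argument makes no use of this. We therefore ask:

> *For the sign operator and coordinate-wise bounded updates, what is the worst-case consensus error, and which $\gamma$ minimizes it?*

The answer differs from both choices above. Our contributions are as follows.

- We prove the upper bound $O(\sqrt d/\gamma+d^{3/2}\sqrt\gamma)$ for $\gamma\le c\,d^{-1/3}$. This extends the provably stable step sizes from order $d^{-1}$ to order $d^{-1/3}$.
- We prove a matching lower bound on every network. Its second term comes from a resonance, in which the small coordinates modulate the shared scale and drive one large coordinate.
- We conclude that the optimal squared consensus error of CD-Adam has order $d^{7/3}$. The bound in [1] has order $d^3$, which is the best that follows from $\delta$ alone.

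## 2 Related Works

**Decentralized Training.** Lian et al. [3] showed that gossip-based SGD matches the leading term of centralized SGD on non-convex problems. Their proof combines a descent inequality for the averaged model with a bound on the consensus error. Our results concern the second ingredient.

**Adaptive Learning Rate.** Adam [4] is combined with local steps and compressed gossip in [1], and more recently in [5]. Worker-specific learning rates can bias the limit point on heterogeneous data [6, 7]. That bias is separate from the disagreement between workers, and our bounds hold whether or not it is present.

**Efficient Communication.** Sign compression was analyzed by Bernstein et al. [8]. Karimireddy et al. [9] used the scaled version and computed its contraction coefficient. The closest earlier results are the consensus bounds of Koloskova et al. [2, 10] and their extension to skipped rounds [1, Lemma 2]. Recent papers refine compressed gossip for general contractions [11, 12], and others treat wider classes of compressors [13, 14]. To our knowledge, none determines the error of the scaled sign operator or proves its stability for $\gamma\gg1/d$ without assuming that the compressed vectors are dense. Our proofs borrow three classical tools: the Gini mean difference, energy functions with a cross term, and parametric resonance.

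## 3 Preliminary Knowledge

### 3.1 Problem Setup

There are $K\ge2$ workers, which communicate through a matrix $W$.

**Definition 1.** The matrix $W=[w_{kl}]$ is symmetric, nonnegative and doubly stochastic. On the orthogonal complement of $\mathbf 1$, its eigenvalues have modulus at most $1-\rho$, where $\rho>0$.

### 3.2 Notations

A superscript $(k)$ denotes a worker, a subscript $j$ a coordinate, and $\bar{\mathbf x}$ the average over workers. We put $M=\gamma(I-W)$, which acts on the worker index, and $a_+=\max(a,0)$. Positive constants $c,C,C_0,\dots$ and the constants in $O,\Theta,\Omega$ depend **only on $W$**. The values of $c$ and $C$ may change from line to line.

## 4 Adaptive Decentralized Training with the Sign Operator

### 4.1 The Sign Operator

**Definition 2.** The scaled sign operator is

$$Q(\mathbf z)=\frac{\|\mathbf z\|_1}{d}\operatorname{sgn}(\mathbf z),\qquad \operatorname{sgn}(0)=1 .$$

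The unscaled sign is not a contraction, so we use this standard scaling [9, 10]. It satisfies

$$\|\mathbf z-Q(\mathbf z)\|_2^2=\|\mathbf z\|_2^2-\|\mathbf z\|_1^2/d\le(1-\delta)\|\mathbf z\|_2^2,\qquad\delta=1/d,$$

with equality when $\mathbf z$ has one nonzero entry.

### 4.2 Decentralized Adam with Compressed Communication

**Algorithm 1 (CD-Adam [1]).** Fix $\eta,\tau>0$, $\beta_1,\beta_2\in[0,1)$ and a period $p\ge1$. All models $\mathbf x^{(k)}$ and public copies $\hat{\mathbf x}^{(k)}$ start at one common point, and the moments start at zero. In each round, worker $k$ does the following.

1. Repeat $p$ times, with a new stochastic gradient $\mathbf g$ each time:
$$\mathbf m\leftarrow\beta_1\mathbf m+(1-\beta_1)\mathbf g,\qquad \mathbf v\leftarrow\beta_2\mathbf v+(1-\beta_2)\mathbf g^2,\qquad \mathbf x^{(k)}\leftarrow\mathbf x^{(k)}-\eta\frac{\mathbf m}{\sqrt{\mathbf v}+\tau}.$$
2. Set $\mathbf x^{(k)}\leftarrow\mathbf x^{(k)}+\gamma\sum_l w_{kl}(\hat{\mathbf x}^{(l)}-\hat{\mathbf x}^{(k)})$.
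3. Send $Q(\mathbf x^{(k)}-\hat{\mathbf x}^{(k)})$ to the neighbors and add it to $\hat{\mathbf x}^{(k)}$.

The pseudocode in [1] has $\mathbf g$ in the numerator, which is the case $\beta_1=0$.

Let $t$ count rounds, and let $\mathbf u_t$ be the total displacement in step 1. After a translation,

$$\mathbf x_{t+1}=\mathbf x_t+\mathbf u_t-M\hat{\mathbf x}_t,\qquad \hat{\mathbf x}_{t+1}=\hat{\mathbf x}_t+Q(\mathbf x_{t+1}-\hat{\mathbf x}_t),\qquad \mathbf x_0=\hat{\mathbf x}_0=0,\tag{2}$$

where $Q$ is applied on each worker. This recursion is positively homogeneous, so we normalize the updates.

**Definition 3.** The worst-case consensus error is

$$\Gamma(d,\gamma)=\sup\|\mathbf x_t^{(k)}-\bar{\mathbf x}_t\|_2 ,$$

where the supremum is over all $t$, all $k$, and all update sequences in (2) with entries in $[-1,1]$.

## 5 Consensus Analysis

### 5.1 Assumptions

The two theorems concern (2) and need no assumption on the losses. The corollaries use the following conditions from [1].

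**Assumption 1 (Smoothness).** Each $f^{(k)}$ has an $L$-Lipschitz gradient.

**Assumption 2 (Bounded gradient variance).** Stochastic gradients are unbiased, are sampled independently, and have variance at most $\sigma_j^2$ in coordinate $j$.

**Assumption 3 (Bounded gradient).** Every coordinate of every stochastic gradient lies in $[-G,G]$.

### 5.2 Consensus Error

**Challenges.** When $\gamma\gg1/d$, gossip perturbs the compression error faster than $Q$ contracts it. A large coordinate then behaves like a weakly damped oscillator whose restoring force is the shared scale. All other coordinates keep flipping sign, and they also affect that scale. An error per flipping coordinate, summed over $d$ coordinates, can overwhelm the damping. We build an energy that ignores these coordinates, and control their effect on the scale separately. All proofs are in the Appendix.

**Theorem 1.** *There are $c,C>0$ such that, for all $d\ge1$ and $0<\gamma\le c\,d^{-1/3}$,*

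$$\Gamma(d,\gamma)\le C\Big(\frac{\sqrt d}{\gamma}+d^{3/2}\sqrt\gamma\Big).$$

*Moreover, $\|\mathbf x_t^{(k)}-\bar{\mathbf x}_t\|_1\le Cd/\gamma$ for every update sequence in Definition 3.*

**Remark 1.** Uncompressed gossip has worst-case $\ell_1$ error of order $d/\gamma$ too. So in this range, compression changes the worst-case average disagreement per coordinate only by a constant factor. Its extra Euclidean error comes from concentration in few coordinates.

**Theorem 2.** *There is $c>0$ such that, for all $d\ge1$ and $0<\gamma\le1/2$,*

$$\Gamma(d,\gamma)\ge c\Big(\frac{\sqrt d}{\gamma}+d^{3/2}\sqrt\gamma\Big).$$

*Together with Theorem 1, this gives $\inf_{0<\gamma\le1/2}\Gamma(d,\gamma)=\Theta(d^{7/6})$, with optimal step size $\gamma=\Theta(d^{-2/3})$.*

**Corollary 1.** *Let $\mathcal B=\sqrt d/\gamma+d^{3/2}\sqrt\gamma$. Under Assumption 3 and with $\gamma$ as in Theorem 1, every iterate of Algorithm 1 satisfies*

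$$\|\mathbf x^{(k)}-\bar{\mathbf x}\|_2\le C\eta p\,\frac G\tau\,\mathcal B .$$

*Conversely, for every $\gamma\le1/2$ and all other hyperparameters, there are deterministic losses satisfying Assumption 3, and Assumption 1 for some $L$, on which some iterate has*

$$\|\mathbf x^{(k)}-\bar{\mathbf x}\|_2\ge c\,\eta p\,\frac{(1-\beta_1)G}{G+\tau}\,\mathcal B .$$

**Remark 2.** With $\delta=1/d$, Lemma 2 of [1] bounds the squared error by $O(\eta^2p^2G^2d^3/\tau^2)$. Corollary 1 replaces $d^3$ by $d^{7/3}$ and holds on every sample path. This exponent is optimal among bounds that, like theirs, do not involve $L$. At $\gamma=0.4$, the worst-case squared error is again $\Omega(d^3)$.

**Remark 3.** The contraction coefficient does not determine the error. Top-1 sparsification also has $\delta=1/d$, but its error is $\Omega(d^{3/2})$ for every $\gamma$. The choice of scale matters as well. The norm-sign operator $\frac12\|\mathbf z\|_\infty\operatorname{sgn}(\mathbf z)$ (see [13]) has error $O(\sqrt d)$ at a small constant $\gamma$. Both facts are proved in Lemma 6.

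The improvement also applies to the SGD method of [10].

**Corollary 2.** *Replace the Adam step in Algorithm 1 by $-\eta\mathbf g$. Let Assumptions 1–3 hold, $f\ge f_*$, $\eta\le1/L$ and $\gamma=c\,d^{-2/3}$, with $c$ from Theorem 1. Over $N$ local steps,*

$$\frac1N\sum_{i<N}\mathbb E\|\nabla f(\bar{\mathbf x}_i)\|_2^2\le\frac{2(f(\bar{\mathbf x}_0)-f_*)}{\eta N}+\frac{\eta L}{K}\sum_j\sigma_j^2+C\eta^2p^2G^2L^2d^{7/3}.$$

## 6 Conclusion

On every fixed network, the optimal worst-case consensus error of sign-compressed gossip has order $d^{7/6}$, attained at a step size of order $d^{-2/3}$. Smaller steps mix too slowly, and larger steps allow a stronger resonance. We have not optimized the dependence on the network. Above $c\,d^{-1/3}$ we prove only the lower bound, and we do not know whether $\Gamma$ is finite there.

## Appendix

### A.1 Proof of Theorem 1

Put $\mathbf z_0=0$ and $\mathbf z_{t+1}=\mathbf x_{t+1}-\hat{\mathbf x}_t$. Define

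$$\mathbf q_t=Q(\mathbf z_t),\qquad \mathbf e_t=\mathbf z_t-\mathbf q_t=\mathbf x_t-\hat{\mathbf x}_t,\qquad \mathbf y_t=\mathbf x_{t+1}-\mathbf x_t,\qquad s_t^{(k)}=\|\mathbf z_t^{(k)}\|_1/d .$$

Then

$$\mathbf z_{t+1}=\mathbf z_t-\mathbf q_t+\mathbf y_t,\qquad \mathbf y_t=\mathbf u_t-M\hat{\mathbf x}_t.\tag{3}$$

**Lemma 1.** *Let $\gamma\le1/2$. Take any norm on $\mathbb R^d$, and let $\|\cdot\|$ be its maximum over workers. For any compressor,*

$$\gamma\|\mathbf x_t-\bar{\mathbf x}_t\|+\|\mathbf y_t\|\le C\max_{i\le t}\big(\|\mathbf u_i\|+\gamma\|\mathbf e_i\|\big).$$

*Proof.* We have $\mathbf x_{t+1}=(I-M)\mathbf x_t+\mathbf u_t+M\mathbf e_t$. The absolute row sums of $M$ are at most $2\gamma$. Those of $(I-M)^n-\mathbf 1\mathbf 1^T/K$ are at most $\sqrt K(1-\gamma\rho)^n$. Summing the geometric series bounds the first term. For the second, use $\mathbf y_t=\mathbf u_t-M(\mathbf x_t-\bar{\mathbf x}_t)+M\mathbf e_t$. ∎

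Let $\Xi=1+\gamma d$. We argue by induction on $T$, with hypothesis

$$s_t^{(k)}\le1/\gamma\qquad\text{for all }k\text{ and all }t\le T.\tag{4}$$

This holds for $T=0$. From (4) we will deduce

$$s_{T+1}^{(k)}\le C\,\Xi/\sqrt{\gamma d}.\tag{5}$$

No constant will depend on $T$. The constant $c$ in the theorem is chosen last, so we may assume that $\gamma$ is below any fixed constant.

Since $\|\mathbf e_t^{(k)}\|_1\le2d\,s_t^{(k)}$, Lemma 1 gives, for $t\le T$,

$$\|\mathbf y_t^{(k)}\|_1\le C_0d,\qquad s_{t+1}^{(k)}\le2s_t^{(k)}+C_0\le3/\gamma.\tag{6}$$

**The scale.** Fix a worker and omit its index. Write $\langle\cdot\rangle$ for the average over coordinates, and set

$$h_t(a)=2\langle(|\mathbf z_t|-a)_+\rangle,\qquad E_t=\big\langle\min\{(|\mathbf z_t|-s_t)_+,\,s_t\}\big\rangle .$$

Let $\bar r_t\in[0,2s_t]$ be the unique solution of $\bar r_t=h_t(20\bar r_t)$. It is a substitute for $s_t$ that depends only on the large coordinates. For a constant $r_*\ge10C_0$, fixed in Lemma 4, define

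$$r_0=r_*,\qquad r_{t+1}=\max\{\bar r_{t+1},\,0.9r_t,\,r_*\}.$$

Then $h_t(20r_t)\le r_t\le6/\gamma$ for $t\le T+1$.

Call a nonnegative sequence *tame* if its sum over every interval $I\subseteq\{0,\dots,T\}$ is at most $C(|I|+1/\gamma)$.

**Lemma 2.** *For $t\le T$:*

1. *$s_t\le14\min(r_t,r_{t+1})$, and also $s_{T+1}\le14r_{T+1}$.*
2. *If $r_{t+1}=\bar r_{t+1}$, then $r_{t+1}\le2.5s_t$.*
3. *The sequences $E_t$ and $|r_{t+1}-s_t|$ are tame.*

*Proof.* Compression folds the moduli about their mean: $|\mathbf e_t|=\big||\mathbf z_t|-s_t\big|$. Hence $s_t^\circ:=\langle|\mathbf e_t|\rangle$ is the mean absolute deviation of $|\mathbf z_t|$, and

$$s_t^\circ=h_t(s_t)=2\langle(s_t-|\mathbf z_t|)_+\rangle\le2s_t,\qquad |s_{t+1}-s_t^\circ|\le C_0 .$$

(1) Split $|\mathbf z_t|$ into $\min(|\mathbf z_t|,20r_t)$ and the remainder. Their mean absolute deviations are at most $10r_t$ and $h_t(20r_t)\le r_t$. So $s_{t+1}\le11r_t+C_0$. The claims follow from $r_{i+1}\ge0.9r_i$, $11/0.81<13.6$ and $s_0=0$.

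(2) By (1), $a=20r_{t+1}\ge s_t$. Thus $(|\mathbf e_t|-a)_+\le|\mathbf z_t|$, and

$$r_{t+1}=h_{t+1}(a)\le2s_t+2C_0\le2s_t+0.2r_{t+1}.$$

(3) Consider the Gini mean difference $\mathcal G(\mathbf z)=d^{-2}\sum_{i,j}\big||z_i|-|z_j|\big|$. The fold decreases it by

$$J_t:=\mathcal G(\mathbf z_t)-\mathcal G(\mathbf e_t)=\frac4{d^2}\sum_{i,j}\min\{(|z_{t,i}|-s_t)_+,\,(s_t-|z_{t,j}|)_+\}.$$

We have $0\le\mathcal G(\mathbf z_t)\le2s_t$ and $\mathcal G(\mathbf z_{t+1})\le\mathcal G(\mathbf e_t)+2C_0$. By telescoping, $J_t$ is tame.

For $a\ge0$ and $0\le b\le s$ we have $s\min(a,b)\ge b\min(a,s)$. Therefore $s_tJ_t\ge2s_t^\circ E_t$. Put $N_t=(s_t-s_t^\circ)_+$. If $s_t^\circ\ge s_t/5$, then $E_t\le2.5J_t$. Otherwise $E_t\le s_t^\circ/2\le N_t/8$. In both cases,

$$E_t\le2.5J_t+N_t/8 .$$

The mean absolute deviation of $|\mathbf e_t|$ is

$$2\langle(|\mathbf e_t|-s_t^\circ)_+\rangle\ \ge\ s_t^\circ-2\big\langle\min\{(|\mathbf z_t|-s_t)_+,s_t^\circ\}\big\rangle\ \ge\ s_t^\circ-4E_t .$$

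By (6), $s_{t+1}^\circ\ge s_t^\circ-4E_t-2C_0$. Hence

$$N_{t+1}\le4E_t+3C_0\le N_t/2+10J_t+3C_0 .$$

Summing over an interval shows that $N_t$ is tame, and so $E_t$ is tame. Since $|s_t-s_t^\circ|\le2N_t+s_{t+1}-s_t+C_0$, both $|s_t-s_t^\circ|$ and $|s_{t+1}-s_t|$ are tame.

The function $a\mapsto a-h_t(20a)$ has slope at least one, so

$$|\bar r_t-s_t|\le|s_t-h_t(20s_t)|\le|s_t-s_t^\circ|+38E_t .$$

Thus $|\bar r_t-s_t|$ and $|\bar r_{t+1}-\bar r_t|$ are tame. Index shifts are harmless because every term is $O(1/\gamma)$. Finally,

$$0\le r_{t+1}-\bar r_{t+1}\le0.9(r_t-\bar r_t)+|\bar r_{t+1}-\bar r_t|+r_* ,$$

so $r_t-\bar r_t$ is tame. The triangle inequality completes the proof. ∎

**The kinetic energy.** Put $R=200/\gamma$ and define, entry by entry,

$$\zeta=\operatorname{sgn}(z)(|z|-R)_+,\qquad \xi=x-\zeta .$$

Fix $t\le T$. A prime denotes the value at time $t+1$, and $\Delta$ denotes the one-step change. Unindexed $z,y,q,\zeta,\xi$ refer to an entry $(k,j)$, and $s,r$ refer to its worker. The vectors $\mathbf y_j,\boldsymbol\xi_j\in\mathbb R^K$ collect coordinate $j$ over workers.

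Let $\theta\in[0,1]$ be the fraction of the segment $[z,z']$ lying outside $[-R,R]$. For a degenerate segment, such a fraction means the indicator. By (3),

$$\Delta\zeta=\theta(y-q),\qquad \Delta\xi=(1-\theta)y+\theta q .\tag{7}$$

Since $|\hat x-\xi|\le R+s\le201/\gamma$, the entries $b$ of $M\boldsymbol\xi$ satisfy

$$|b+y|\le403.\tag{8}$$

Let $n_k=\sum_j\theta$. An entry has $\theta>0$ only if $|z|>R$ or $|z'|>R$, so $n_k\le C\gamma d(1+s)$. Treating large and bounded $s$ separately gives, for every $\varepsilon>0$,

$$n_k(1+s)\le\varepsilon n_k(1+s^2)+C_\varepsilon\gamma d.\tag{9}$$

Put $\nu_j=(\gamma\boldsymbol\xi_j^TM\boldsymbol\xi_j)^{1/2}$. Then

$$\rho\nu_j^2\le\|M\boldsymbol\xi_j\|_2^2\le2\nu_j^2,\qquad |\Delta\nu_j|\le\sqrt2\,\gamma\|\Delta\boldsymbol\xi_j\|_2\le\sqrt2\,\gamma\|\mathbf y_j\|_2+C.$$

With (8) and small $\gamma$, this shows that

$$1+\nu_j,\quad1+\nu_j',\quad1+\|\mathbf y_j\|_\infty\quad\text{are within constant factors of one another.}\tag{10}$$

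For a constant $\Lambda$, define

$$U=\frac1{2\gamma}\sum_j(\nu_j^2-\Lambda^2)_+ .$$

Let $\alpha_j$ be the fraction of the segment between $\nu_j^2$ and $(\nu_j')^2$ that lies above $\Lambda^2$.

**Lemma 3.** *There are constants $\Lambda,C_1$ such that $\alpha_j=1$ whenever $\|\mathbf y_j\|_\infty\ge C_1$, and*

$$\Delta U\le\sum_{k,j}\Big[-0.9\,\alpha_j(1-\theta)y^2-\theta qy+C_1\theta(1+s)\Big],\qquad \gamma U\le C\sum_{k,j}\alpha_jy^2.\tag{11}$$

*Proof.* By (10), $\alpha_j<1$ implies $\|\mathbf y_j\|_\infty\le C(1+\Lambda)$, and $\alpha_j>0$ implies $\|\mathbf y_j\|_\infty\ge c\Lambda-1$.

Coordinate $j$ contributes exactly $\alpha_j\Delta(\nu_j^2)/(2\gamma)$ to $\Delta U$. By (7) and (8),

$$\frac{\Delta(\nu_j^2)}{2\gamma}\le\sum_k\big[-y\Delta\xi+403|\Delta\xi|+\gamma(\Delta\xi)^2\big]\le C+\sum_k\big[-0.95(1-\theta)y^2-\theta qy+404\,\theta s\big].$$

Here we used $(\Delta\xi)^2\le(1-\theta)y^2+\theta s^2$ and $\gamma s\le1$. The additive constant $C$ does not depend on $\Lambda$.

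Suppose $\alpha_j>0$. Either some worker has $\theta\ge1/2$, or $\sum_k(1-\theta)y^2\ge\frac12\|\mathbf y_j\|_2^2$. For large $\Lambda$, the additive constant is therefore at most $\sum_k[2C\theta+0.05(1-\theta)y^2]$.

Replacing $-\alpha_j\theta qy$ by $-\theta qy$ costs at most $C(1+\Lambda)\theta s$. This proves the first inequality. The second follows from $(\nu_j^2-\Lambda^2)_+\le\alpha_j\nu_j^2$ and (10). ∎

**The total energy.** Define

$$H=U+\frac d4\sum_k(r^{(k)})^2,\qquad V_k=\sum_j\theta|y|,\qquad V=\sum_kV_k,$$

$$D_j=\sum_k\big[\alpha_j(1-\theta)y^2+\theta(1+s^2)\big],\qquad D=\sum_k(r^{(k)})^2+\sum_jD_j .$$

**Lemma 4.** *For a large enough constant $r_*$, there are tame sequences $\mu_t^{(k)}\le2s_t^{(k)}$ such that*

$$\Delta H\le\sum_k\mu^{(k)}V_k+CV-cD+C\Xi .$$

*Proof.* Take $r_*\ge5C_1$. For each worker we bound $\frac d4\Delta(r^2)$ plus that worker's terms in (11). Call this sum $\Sigma_k$. In the first two cases set $\mu=0$.

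*Case 1: $r'=r_*$.* Then $\Delta(r^2)\le0$, and $s$ and $r$ are bounded by constants. Thus $n_k\le C\gamma d$, and

$$\Sigma_k\le CV_k+C\gamma d-0.9\sum_j\alpha_j(1-\theta)y^2 .$$

The worker's other terms in $D$ are $O(\Xi)$, so this suffices.

*Case 2: $r'=0.9r$.* Then $\frac d4\Delta(r^2)=-0.0475\,dr^2$. By (6) and Lemma 2,

$$\sum_j\big[-\theta qy+C_1\theta(1+s)\big]\le15(C_0+C_1)\,dr .$$

For large $r_*$ we get $\Sigma_k\le-0.04\,dr^2-0.9\sum_j\alpha_j(1-\theta)y^2$. This suffices because $r^2+n_k(1+s^2)\le Cdr^2$.

*Case 3: $r'=\bar r'$.* Put $a=20r'\le R$ and $\ell_j=(|z'|-a)_+-(|z|-a)_+$. Then

$$r'-r\le h_{t+1}(20r')-h_t(20r)=\frac2d\sum_j\ell_j-40\beta(r'-r),$$

where $\beta\ge0$ is at most the fraction of coordinates with $|z|>20\min(r,r')$. That level is at least $10s/7$, so $\beta s\le\frac73E_t$. With $\tilde r=r'/(1+40\beta)$,

$$\frac d4\Delta(r^2)\le\frac d2r'(r'-r)\le\tilde r\sum_j\ell_j .$$

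Lemma 2 gives $s/574\le\tilde r\le2.5s$. Set $\mu=|\tilde r-s|\le2s$. Since $\mu\le|r'-s|+CE_t$, this sequence is tame.

We claim that every entry satisfies

$$\tilde r\ell_j-\theta qy\le\tfrac58\alpha_j(1-\theta)y^2+\mu\theta|y|-\theta\tilde rs.\tag{12}$$

By symmetry, assume $z\ge0$ and $q=s$. Note that $\min(s,a-s)\ge0.4r'\ge C_1$, so

$$\tilde r\big(|y|-\min(s,a-s)\big)_+\le r'(|y|-0.4r')_+\le\tfrac58\alpha_jy^2 .\tag{13}$$

- If $\theta=0$, then $|z'|\le|z-s|+|y|$ gives $\ell_j\le(|y|-\min(s,a-s))_+$. Apply (13).
- If $\theta>0$ and $z'\ge0$, then $a\le R$ gives $\ell_j\le\theta(y-s)+(1-\theta)(y-s)_+$. Apply (13) to the last term.
- If $\theta>0$ and $z'<0$, the segment covers half of $[-R,R]$. So $(1-\theta)|\Delta z|\ge R\ge200s$. Hence $0.99|\Delta z|\le|y|\le|\Delta z|$ and $\alpha_j=1$. Now $\frac58(1-\theta)y^2\ge100s|\Delta z|$, while $\tilde r\ell_j-\theta qy+\theta\tilde rs\le4s|\Delta z|$.

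This proves (12). Adding (11) gives

$$\Sigma_k\le\mu V_k-c\sum_j\big[\alpha_j(1-\theta)y^2+\theta s^2\big]+C_1n_k(1+s).\tag{14}$$

After decreasing $c$, we may add $-cs^2$ to the right side. To see this, pick a coordinate with $|z'|>a$, which exists because $h_{t+1}(a)=r'>0$. If $\theta\ge1/2$ or $|y|\ge0.2r'$, its bracket in (14) is at least $cs^2$.

Otherwise $|y|<s/2$. Taking $z\ge0$ again, we have $|z-s|>a-0.2r'>s$, which forces $z>z'>a$. So $\ell_j=y-s\le-s/2$, and (12) holds for this entry with an extra term $-\tilde rs/4$.

Finally use $r\le2.8s$, and absorb the last term of (14) by (9). ∎

The next lemma removes the term $CV$.

**Lemma 5.** *There is a sequence $X_t$ with $X_0=0$ and $|X_t|\le d\sum_ks_t^{(k)}$ such that, for every $\varepsilon>0$,*

$$\Delta X\le-V+\varepsilon D+C_\varepsilon\gamma d .$$

*Proof.* Define

$$\psi(\zeta)=\max\{1,(\gamma|\zeta|)^{2/3}\},\qquad \varphi(\zeta,b)=\frac{\zeta b}{\max\{|b|,\psi(\zeta)\}},\qquad X=\sum_{k,j}\varphi(\zeta,b).$$

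Then $|\varphi|\le|\zeta|$. The function $\varphi$ is locally Lipschitz, and where its partial derivatives exist,

$$|\partial_\zeta\varphi|\le1,\qquad b\,\partial_\zeta\varphi\ge|b|-\psi(\zeta),\qquad |\partial_b\varphi|\le|\zeta|/\psi(\zeta).$$

Let $\bar\psi=\max\{\psi(\zeta),\psi(\zeta')\}$. By (7) and (8), $\Delta\zeta=-\theta b+O(\theta(1+s))$. Hence

$$\varphi(\zeta',b)-\varphi(\zeta,b)\le-\theta|y|+\theta\bar\psi+C\theta(1+s).$$

Next, $\gamma|\zeta'|/\psi(\zeta')\le C\theta\bar\psi^{1/2}$. For $\theta\ge1/2$, this follows from $\gamma|\zeta'|\le\psi(\zeta')^{3/2}$. For $\theta<1/2$, the segment meets $[-R,R]$ and has length at most $4R$, so $|\zeta'|\le4R\theta$.

Also $|\Delta b|\le2\gamma\|\Delta\boldsymbol\xi_j\|_2\le C\gamma(1+\sqrt{D_j})$, because $\mathbf y_j$ is bounded when $\alpha_j<1$. Therefore

$$\varphi(\zeta',b')-\varphi(\zeta',b)\le C\theta\bar\psi^{1/2}(1+\sqrt{D_j})\le\frac{\varepsilon}{2K}D_j+C_\varepsilon\theta\bar\psi .$$

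For each worker, Hölder's inequality and (6) give

$$\sum_j\theta\bar\psi\le n_k+n_k^{1/3}\big(\gamma d(s+s')\big)^{2/3}\le n_k+CD^{1/3}(\gamma d)^{2/3}.$$

Sum over all entries, then apply (9) and Young's inequality. ∎

*Proof of Theorem 1.* It remains to handle $\sum_k\mu^{(k)}V_k$. The weights $\mu^{(k)}$ are bounded only on average, so we compare $V_k$ with a slowly varying quantity.

For a large constant $\Lambda'$, put $S=\sum_j(\nu_j-\Lambda')_+$ and $\mu=\sum_k\mu^{(k)}$. Until $\Lambda'$ is chosen, no other constant depends on it. By (10), $V_k\le C_2S+C(1+\Lambda')n_k$. So

$$\sum_k\mu^{(k)}V_k\le C_2\,\mu S+C(1+\Lambda')\sum_kn_ks^{(k)} .$$

Only coordinates with $\max(\nu_j,\nu_j')>\Lambda'$ affect $S$ or $\Delta S$. For these, $\|\mathbf y_j\|_\infty\ge c\Lambda'$ and $\alpha_j=1$. Splitting the largest entry as $\theta|y|+(1-\theta)|y|$ gives

$$\|\mathbf y_j\|_\infty\le\sum_k\theta|y|+\frac{C}{\Lambda'}D_j .$$

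For the same coordinates, $\nu_j+|\Delta\nu_j|/\gamma\le C\|\mathbf y_j\|_\infty+C\sum_k\theta s$. Consequently,

$$S+\frac{|\Delta S|}{\gamma}\le CV+\frac{C}{\Lambda'}D+C\sum_kn_ks^{(k)}.\tag{15}$$

Let $C_3$ be the tameness constant of $\mu$, and define

$$B_t=\max_{t\le i\le T+1}\ \sum_{l=t}^{i-1}(\mu_l-C_3).$$

Then $0\le B_t\le C_3/\gamma$ and $\Delta B\le C_3-\mu$. Hence

$$\Delta(BS)\le-\mu S+C_3\big(S+|\Delta S|/\gamma\big).$$

Combine this with Lemma 4 and (15). Choose $\Lambda'$ large, and then use (9). We obtain

$$\Delta(H+C_2BS)\le C_4V-cD+C\Xi .$$

By Lemma 5 with small $\varepsilon$, the function $\mathcal L=H+C_2BS+(C_4+1)X$ satisfies

$$\Delta\mathcal L\le-c(D+V)+C\Xi.\tag{16}$$

Suppose $\mathcal L$ increases at time $t$. Then $D+V\le C\Xi$. Separating entries with $\theta\le1/2$ from the others in (11) gives $\gamma U\le C(D+V^2)\le C\Xi^2$. Moreover $r^2\le C\Xi$, $|X|\le Cd\sqrt\Xi$, and $S\le C\Xi$ by (15). Since $d\le\Xi/\gamma$, we get $\mathcal L_t\le C\Xi^2/\gamma$.

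The increase itself is at most $C\Xi$, and $\mathcal L_0\le Cd$. Therefore $\mathcal L_{T+1}\le C\Xi^2/\gamma$. On the other hand, Lemmas 2 and 5 give

$$\mathcal L_{T+1}\ge d\sum_k\Big[\tfrac14(r_{T+1}^{(k)})^2-Cr_{T+1}^{(k)}\Big].$$

With $s_{T+1}\le14r_{T+1}$, this proves (5).

By (5), $\gamma s_{T+1}^{(k)}\le C(\sqrt{\gamma/d}+\sqrt{\gamma^3d})$. This is at most one when $\gamma\le c\,d^{-1/3}$ with $c$ small, so the induction closes. Thus, for all $t$,

$$\|\mathbf e_t^{(k)}\|_2\le\|\mathbf e_t^{(k)}\|_1\le2d\,s_t^{(k)}\le\min\Big\{\frac{2d}{\gamma},\ C\big(\sqrt{d/\gamma}+d^{3/2}\sqrt\gamma\big)\Big\}.$$

Lemma 1 in the $\ell_2$ and $\ell_1$ norms gives the two claims. ∎

### A.2 Proof of Theorem 2

Symbols introduced in A.1 are reused here with new meanings.

Choose $\boldsymbol\phi\perp\mathbf 1$ with $M\boldsymbol\phi=\lambda\boldsymbol\phi$ and $\|\boldsymbol\phi\|_\infty=1$. Then $\gamma\rho\le\lambda\le2\gamma\le1$. Consider the recursion in $\mathbb R^d$

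$$\mathbf x_{t+1}=\mathbf x_t+\mathbf u_t-\lambda\hat{\mathbf x}_t,\qquad \hat{\mathbf x}_{t+1}=\hat{\mathbf x}_t+Q(\mathbf x_{t+1}-\hat{\mathbf x}_t),\qquad\mathbf x_0=\hat{\mathbf x}_0=0.\tag{17}$$

Suppose each compressed vector is either zero or has no zero entry. Then $Q$ commutes with multiplication by $\phi_k$. So multiplying by $\phi_k$ on worker $k$ gives a solution of (2) with consensus error $\|\mathbf x_t\|_2$.

**Slow mixing.** Take $\mathbf u_t=\mathbf 1$. All coordinates stay equal, compression is exact, and $\mathbf x_t\to\mathbf 1/\lambda$. Hence $\Gamma\ge\sqrt d/\lambda$. This proves the theorem when $\lambda d$ is below any fixed constant. We now assume that $\lambda d$ is large.

**Resonance.** Put

$$\kappa=\frac4{(2-\lambda)d}\in\Big[\frac2d,\frac4d\Big],\qquad \omega=\sqrt{\lambda\kappa},\qquad \chi=C_5\frac\kappa\omega .$$

The absolute constant $C_5\ge1$ is chosen below. Note that $\omega^2\le\kappa$ and $\max(\omega,1/d)\le\chi$. For any fixed $C_5$, the number $\chi$ is as small as we wish once $\lambda d$ is large. The $O$-constants below are absolute and do not depend on $C_5$.

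The first coordinate will oscillate, and the other $d-1$ coordinates will be equal. We first prescribe the scales $s_t$ and the first coordinate. Afterwards we choose the other coordinates to produce these scales.

For the first coordinate, write $z_t=x_t-\hat x_{t-1}$ and

$$Z_t=\sqrt\kappa\,z_t+\mathrm i\sqrt\lambda\,\hat x_{t-1}=\varrho_te^{\mathrm i\vartheta_t}.$$

Start with a very small $z_1=u_0>0$. Put $A_0=0$ and, for $t\ge1$,

$$A_t=\frac\kappa2|z_t|(1+\chi\sin2\vartheta_t)+\sqrt\kappa\,\omega\varrho_t,\qquad s_t=A_t+A_{t-1},$$

$$\hat x_t=\hat x_{t-1}+s_t\operatorname{sgn}z_t,\qquad z_{t+1}=z_t-s_t\operatorname{sgn}z_t-\lambda\hat x_t+u_t .$$

Choose $u_t\in\{0,\chi\sqrt\kappa\,\varrho_t\}$ so that $z_{t+1}\ne0$.

*Step 1: the oscillation grows.* We show by induction that

$$|Z_{t+1}-Z_t|\le1.5\,\omega\varrho_t.\tag{18}$$

For $t=1$, this follows from $\hat x_0=0$ and $s_1=\sqrt\kappa\,\varrho_1(\frac12+\omega)$.

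For small $\chi$, the formula for $A_t$ is a $\sqrt\kappa$-Lipschitz function of $Z_t$. So for $t\ge2$, the preceding instance of (18) gives $|A_t-A_{t-1}|\le2\sqrt\kappa\,\omega\varrho_t$. Hence

$$0\le s_t-\kappa|z_t|(1+\chi\sin2\vartheta_t)\le4\sqrt\kappa\,\omega\varrho_t.\tag{19}$$

Substituting (19) into the recursion and using $\omega^2\le\kappa$,

$$Z_{t+1}=Z_t+\mathrm i\omega Z_t+\mathrm i\chi\omega\varrho_t\cos\vartheta_t\sin2\vartheta_t+O(\kappa\varrho_t).$$

This proves (18). It also shows that the angle advances by between $\omega/2$ and $2\omega$ in each step, and that

$$\varrho_{t+1}^2/\varrho_t^2=1+C_5\kappa\sin^22\vartheta_t+O(\kappa).\tag{20}$$

In any $\lceil4\pi/\omega\rceil$ consecutive steps, a fixed positive fraction have $\sin^22\vartheta_t\ge1/2$. So for a large absolute $C_5$, (20) implies $\varrho_t\to\infty$.

*Step 2: the other coordinates produce the scale.* We have $s_t>|z_t|/d$. This is direct for $t=1$ and follows from (19) for $t\ge2$.

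Put $b_0=0$ and $b_t=(|z_t|-s_t)/(d-1)$. Give each other coordinate the values

$$x_t^\circ=(-1)^t(A_t-b_t),\qquad \hat x_t^\circ=(-1)^tA_t .$$

The entry to be compressed is $x_t^\circ-\hat x_{t-1}^\circ=(-1)^t(s_t-b_t)$, and $s_t-b_t>0$. The scale of the whole vector is

$$\frac{|z_t|+(d-1)(s_t-b_t)}d=s_t .$$

Also $\hat x_t^\circ-\hat x_{t-1}^\circ=(-1)^ts_t$. Thus (17) holds exactly, with updates

$$u_t^\circ=(-1)^{t+1}\big[A_{t+1}+(1-\lambda)A_t-b_{t+1}-b_t\big].$$

For $t\ge1$, (18) shows that $A_t$ and $A_{t+1}$ equal $\frac\kappa2|z_t|+O(\chi\sqrt\kappa\,\varrho_t)$. Likewise, $b_t$ and $b_{t+1}$ equal $|z_t|/d+O(\chi\sqrt\kappa\,\varrho_t)$. The main terms cancel because $(2-\lambda)\kappa/2=2/d$. So every entry of $\mathbf u_t$ is $O(\chi\sqrt\kappa\,\varrho_t)$. The update $\mathbf u_0$ tends to zero with $z_1$.

*Step 3: the amplitude reached.* The updates are admissible while $\varrho_t\le4\varrho_*$, where $\varrho_*=c/(\chi\sqrt\kappa)$. Run until $\varrho_t$ first reaches $\varrho_*$. Then continue for $O(1/\omega)$ steps until $|\cos\vartheta_t|\ge1/2$. By (20), these extra steps change $\varrho_t$ by a factor $1+O(\chi)$. At the final time,

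$$|x_t|\ge|z_t|-|\hat x_{t-1}|\ge\frac{\varrho_t}{2\sqrt\kappa}-\frac{\varrho_t}{\sqrt\lambda}\ge\frac{c}{\chi\kappa}\ge c\,d^{3/2}\sqrt\lambda .$$

This proves the lower bound. The two terms balance at $\gamma=d^{-2/3}$. Theorem 1 applies at $\gamma=c\,d^{-2/3}$, which gives the last statement. ∎

### A.3 Proofs of the Corollaries

*Proof of Corollary 1.* Each coordinate of an Adam direction has modulus at most $G/\tau$. Homogeneity and Theorem 1 give the upper bound at the ends of rounds. Local steps add at most $2\eta pG\sqrt d/\tau$, which is absorbed.

For the converse, let $G'=G/2$ and $a=(1-\beta_1)G'/(2(G'+\tau))$. Every sequence of Adam directions with entries in $[-a,a]$ is produced by gradients with entries in $[-G',G']$. Indeed, by induction each coordinate has $v\le(G')^2$ and $|m|\le a(G'+\tau)$. Choosing $g=G'$ then gives a direction at least $a$, and $g=-G'$ gives one at most $-a$. The intermediate value theorem gives every value between.

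Take a finite update sequence from A.2, multiply it by $\eta pa/2$, and divide each update equally among the $p$ local steps. The operator $Q$ is continuous at every vector compressed along this trajectory. So we can perturb the directions slightly to make each worker's query points distinct, while keeping at least half of the consensus error.

Let $\mathbf x_i$ be these points for worker $k$, and $\mathbf g_i$ the required gradients. Set

$$f^{(k)}(\mathbf x)=\sum_i\mathbf g_i^T(\mathbf x-\mathbf x_i)\,h(\|\mathbf x-\mathbf x_i\|_2).$$

Here $h$ is a smooth cutoff with values in $[0,1]$, equal to one near zero, with support so small that the summands do not overlap. Since $\int_0^1dr/r$ diverges, we can also require $|rh'(r)|\le d^{-1/2}$. Then $f^{(k)}$ is smooth and compactly supported, $\nabla f^{(k)}(\mathbf x_i)=\mathbf g_i$, and $\|\nabla f^{(k)}\|_\infty\le2G'=G$. ∎

*Proof of Corollary 2.* Gossip preserves the average. The usual descent inequality for $\eta\le1/L$ gives, conditionally on the past,

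$$\mathbb Ef(\bar{\mathbf x}_{i+1})\le f(\bar{\mathbf x}_i)-\frac\eta2\|\nabla f(\bar{\mathbf x}_i)\|_2^2+\frac{\eta L^2}2\max_k\|\mathbf x_i^{(k)}-\bar{\mathbf x}_i\|_2^2+\frac{\eta^2L}{2K}\sum_j\sigma_j^2 .$$

As above, Theorem 1 bounds the maximum by $C\eta^2p^2G^2d^{7/3}$. Take expectations and sum over $i$. ∎

### A.4 Additional Lemmas

**Lemma 6.** *Define $\Gamma$ as in Definition 3, with a different compressor in (2).*

1. *For Top-1 sparsification with ties broken by index, $\Gamma\ge\lfloor d/2\rfloor^{3/2}$ for every $\gamma$.*
2. *For $Q(\mathbf z)=\frac12\|\mathbf z\|_\infty\operatorname{sgn}(\mathbf z)$, we have $\Gamma\le C\sqrt d/\gamma$ for all $\gamma\le c$.*

*Proof.* (1) Top-1 commutes with scalar multiplication, so the reduction (17) applies. Take $\mathbf u_t=\mathbf 1$ for $n=\lfloor d/2\rfloor$ rounds. At least $n$ coordinates are never sent, and each of them equals $n$ at the end.

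(2) In the notation of A.1, this operator satisfies $\|\mathbf e_t\|_\infty\le\frac12\|\mathbf z_t\|_\infty$. By (3) and Lemma 1,

$$\|\mathbf z_{t+1}\|_\infty\le\big(\tfrac12+C\gamma\big)\max_{i\le t}\|\mathbf z_i\|_\infty+C .$$

For small constant $\gamma$, induction gives $\|\mathbf z_t\|_\infty\le C$ for all $t$. Lemma 1 then gives the claim. ∎
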